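# Best and Worst Age of Gossip With Reversibly Time-Varying Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a gossip network whose link rates are set by a finite reversible continuous time Markov chain (CTMC). The topologies, their number, the mixing time of the CTMC and the dependence between links are all unrestricted. We prove that the average version age of every node is at most that of the time-averaged network with a fixed delay added to each link. The delay is twice the integrated autocovariance of the link's normalized rate, and the factor two cannot be lowered. For every averaged network, with constant source rates and a common bound on these delays, this determines the worst-case age up to an absolute constant. If instead only the average rates are fixed, and source links may also vary, then the best possible age of a node is an effective resistance, up to a factor of two. We also show that any static network with bounded node rates keeps its age scaling under reversible outages, provided that each link collects a unit of up-time in bounded mean time. Reversibility is needed for the upper bounds: an irreversible CTMC can raise the age on a ring from $O(\sqrt n)$ to $\Omega(n^{2/3})$ without changing the law of any single link or of any snapshot.

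## I. Introduction

Vehicles, drones and sensors often keep each other up to date by gossiping. Their links appear and disappear as devices move and channels fade. A designer can usually measure the behavior of one link. The joint behavior of all links is much harder to measure, since the number of topologies may be exponential in the number of nodes and the network as a whole may mix very slowly. This raises the question of what single-link measurements imply about freshness.

Freshness is commonly measured by the age of information [1]. For gossip, the usual variant is the version age, which counts the source updates that a node is missing. Yates [2] showed that it is $\Theta(\log n)$ in the fully connected network of $n$ nodes. It is $\Theta(\sqrt n)$ on the ring and $\Theta(n^{1/3})$ on the square grid [3]–[5]. Maranzatto and Michelen [5] expressed the age in any static network through first passage percolation. A survey is given in [6].

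Srivastava, Maranzatto and Ulukus [7] let a CTMC move the network among $K$ topologies. They showed that the age remains logarithmic if $K$ and the CTMC rates are constant and one topology is fully connected. They later treated two arbitrary topologies under fast and slow switching [8], and [9] studies a drone that serves fully connected cells. These results rely on a bounded number of topologies or on a special structure.

For general Markovian dynamic graphs, Clementi, Silvestri and Trevisan [10] bound the flooding time using the mixing time, and they name the removal of that dependence as a challenge. On lattices, slowly mixing environments have been handled by multiscale arguments that use a specific model or a decay of correlations [11], [12].

In this work, the only assumption on the joint dynamics is reversibility. This covers all two-state CTMCs, independent on-off Markov links, independent random walks on undirected graphs, and symmetric exclusion. We prove three theorems, none of which involves $K$ or the mixing time.

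1. **Worst case.** The age is bounded in terms of the mean and the integrated autocovariance of each link (Theorem 1), in the spirit of Kingman's two-moment bound for queues [14]. With constant source rates and a common bound on the normalized autocovariance integrals, the bound is attained up to a constant on every averaged network.
2. **Best case.** Given the average rates, and with source links allowed to vary, the smallest achievable age of a node is an effective resistance up to a factor of two (Theorem 2). The lower bound is a time-varying counterpart of the static inequality of Lyons, Pemantle and Peres [13].
3. **No loss in scaling.** The conclusion of [7] extends, in the mean, from the fully connected network to every network with bounded node rates, under a first-moment condition on each link (Theorem 3). No single topology has to be connected.

The difficulty is that an update does not find the CTMC in equilibrium when it reaches a link, because the earlier links bias the state. Section VI shows that this bias can build up polynomially for an irreversible CTMC. Our main tool is an identity (Lemma 2) that limits the total bias for a reversible one.

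## II. System Model

The network has a source, labeled $0$, and gossiping nodes $\mathcal N=\{1,\dots,n\}$. The source creates versions according to a Poisson process $N_0$ of rate $\lambda_e$, independent of everything else.

The topology $Z_t$ is an irreducible CTMC on a finite set $\mathcal K$, with generator $Q=(q_{kk'})$. It starts from its stationary distribution $\pi$. Both $\mathcal K$ and $Q$ may depend on $n$ in any way. The CTMC is *reversible* if $\pi(k)q_{kk'}=\pi(k')q_{k'k}$ for all $k,k'$.

A link $\ell=(u,v)$, with $u\in\mathcal N\cup\{0\}$ and $v\in\mathcal N\setminus\{u\}$, has rate $a_\ell(k)\ge0$ in state $k$. Given $Z$, the links push as independent Poisson processes with intensities $a_\ell(Z_t)$. A receiver keeps the newer of its own version and the pushed one. The rates of [7] form the special case where the source rates are constant and each node has the same total rate in every state.

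Links that are never active are deleted. A *route* $\gamma$ to $i$ is a simple directed path from $0$ to $i$, and $|\gamma|$ is its number of links. We assume that every node has a route.

If node $i$ holds version $N_i(t)$, its version age is $X_i(t)=N_0(t)-N_i(t)$, with $X_i(0)=0$. We study
$$v_i=\lim_{t\to\infty}\mathbb E[X_i(t)],$$
which exists by Lemma 1 below.

Each link has an *average rate* and a *burstiness*,
$$\bar a_\ell=\mathbb E[a_\ell(Z_0)],\qquad h_\ell=\frac1{\bar a_\ell^{2}}\int_0^\infty \mathrm{Cov}\big(a_\ell(Z_0),a_\ell(Z_t)\big)\,dt. \tag{1}$$
Both depend only on the law of that one link. The burstiness has units of time and vanishes for a constant link.

The *averaged network* is the static network with rates $\bar a_\ell$, and its ages are denoted by $\bar v_i$. Let $\xi_\ell$ be independent unit exponential variables, independent of $Z$, and put
$$W_\ell=\xi_\ell/\bar a_\ell,\qquad W(\gamma)=\sum_{\ell\in\gamma}W_\ell .$$

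For functions on $\mathcal K$, we write
$$\langle f,g\rangle=\sum_k\pi(k)f(k)g(k),\qquad \mathcal E(f,g)=-\langle f,Qg\rangle .$$
Under reversibility, $\mathcal E$ is symmetric and
$$\mathcal E(f):=\mathcal E(f,f)=\tfrac12\sum_{k\ne k'}\pi(k)q_{kk'}\big(f(k)-f(k')\big)^2 .$$

## III. Worst-Case Effect of a Reversible CTMC

In this section, we show that time variation costs at most $2h_\ell$ on each link of a route. All minima over $\gamma$ range over the routes to $i$.

**Theorem 1.**

*(a) If the CTMC is reversible, then for every node $i$,*
$$v_i\le\lambda_e\,\mathbb E\Big[\min_\gamma\sum_{\ell\in\gamma}(W_\ell+2h_\ell)\Big]. \tag{2}$$
*In particular, suppose that all $h_\ell\le h$ and that the total average rate out of each node, including the source, is at most $\Lambda$. Then*
$$v_i\le(1+12\Lambda h)\,\bar v_i. \tag{3}$$

*(b) Fix any averaged network and any $h>0$, and let*
$$F_i(h)=\mathbb E\Big[\min_\gamma\big(W(\gamma)+2h(|\gamma|-1)\big)\Big].$$
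*Consider the reversible systems with this averaged network, constant source rates and all $h_\ell\le h$. Each of them has $v_i\le\lambda_eF_i(h)$. One of them has $v_i\ge\lambda_eF_i(h)/32$ for all $i$ simultaneously.*

The proof uses three lemmas. The first adapts the percolation representation of [5] and does not need reversibility.

Let $T_i$ be the time at which a message held only by the source at time $0$ first reaches $i$. Define
$$\sigma_\ell(s)=\inf\Big\{t\ge s:\int_s^ta_\ell(Z_r)\,dr>\xi_\ell\Big\}.$$
For a route $\gamma=(\ell_1,\dots,\ell_m)$, let $T_\gamma=\sigma_{\ell_m}\circ\dots\circ\sigma_{\ell_1}(0)$.

**Lemma 1.** *For any CTMC, $v_i=\lambda_e\mathbb E[T_i]$, and $T_i$ can be realized as $\min_\gamma T_\gamma$. In particular, $\bar v_i=\lambda_e\mathbb E[\min_\gamma W(\gamma)]$.*

**Proof.** Let $t-Y_t$ be the time of the latest source push that begins a time-ordered chain of pushes reaching $i$ by time $t$. Put $Y_t=t$ if there is none. Then $X_i(t)=N_0(t)-N_0(t-Y_t)$.

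For $r<t$, the event $\{Y_t>r\}$ says that no such chain lies within $[t-r,t]$. By stationarity, its probability is $\mathbb P[T_i>r]$. Hence $\mathbb E[X_i(t)]=\lambda_e\mathbb E[\min(T_i,t)]$, which converges to $\lambda_e\mathbb E[T_i]$.

Now condition on $Z$. For each link $\ell=(u,v)$, consider the intensity it accumulates between $T_u$ and its next push. By the memoryless property, these are independent unit exponential variables, which we take as the $\xi_\ell$. Then $T_v=\min_{\ell=(u,v)}\sigma_\ell(T_u)$ almost surely. Each $\sigma_\ell$ is nondecreasing, so this recursion gives $T_i=\min_\gamma T_\gamma$. ∎

For the second lemma, let $0=\tau_0\le\tau_1\le\dots\le\tau_m$ be stopping times with finite means. The filtration may include the pushes. Define
$$\mu_j(k)=\frac{\mathbb P[Z_{\tau_j}=k]}{\pi(k)},\qquad \delta_j(k)=\frac1{\pi(k)}\,\mathbb E\int_{\tau_{j-1}}^{\tau_j}\mathbf 1\{Z_t=k\}\,dt .$$
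Thus $\mu_j$ is the bias of the CTMC at the end of stage $j$, and $\langle\delta_j,1\rangle$ is the mean length of that stage.

**Lemma 2.** *If the CTMC is reversible, then*
$$2\sum_{j=1}^m\langle\delta_j,\mu_j\rangle+\sum_{j=1}^m\mathcal E(\delta_j)+\mathcal E\Big(\sum_{j=1}^m\delta_j\Big)=2\,\mathbb E[\tau_m]. \tag{4}$$
*Consequently,*
$$\sum_j\langle\delta_j,\mu_j\rangle\le\mathbb E[\tau_m],\qquad \sum_j\langle\delta_j,\mu_{j-1}\rangle\le2\,\mathbb E[\tau_m]. \tag{5}$$

**Proof.** Dynkin's formula for the indicator of $k$ gives the standard conservation equation for occupation measures (see [15], [16]):
$$\pi(k)\big(\mu_j(k)-\mu_{j-1}(k)\big)=\sum_{k'}\pi(k')\delta_j(k')q_{k'k}.$$
By reversibility, this reads $\mu_j-\mu_{j-1}=Q\delta_j$.

Put $U_j=\delta_1+\dots+\delta_j$ and $U_0=0$. Since $\mu_0=1$, we have $\mu_j=1+QU_j$. Therefore
$$\langle\delta_j,\mu_j\rangle=\langle\delta_j,1\rangle-\mathcal E(\delta_j,U_j).$$
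The symmetry of $\mathcal E$ gives
$$2\mathcal E(\delta_j,U_j)=\mathcal E(U_j)-\mathcal E(U_{j-1})+\mathcal E(\delta_j).$$
Summing over $j$ proves (4).

Every term in (4) is nonnegative, and $\langle\delta_j,\mu_{j-1}\rangle=\langle\delta_j,\mu_j\rangle+\mathcal E(\delta_j)$. This gives (5). ∎

The third lemma applies the identity to one route. Fix nonzero functions $a_1,\dots,a_m\ge0$ on $\mathcal K$, with $\bar a_j$ and $h_j$ as in (1). Fix also numbers $w_j>0$, and let
$$\tau_j=\inf\Big\{t\ge\tau_{j-1}:\int_{\tau_{j-1}}^ta_j(Z_r)\,dr>w_j\Big\}. \tag{6}$$
These times have finite means because the CTMC is finite and irreducible.

**Lemma 3.** *If the CTMC is reversible, then*
$$\sum_j\frac{w_j}{\bar a_j}\le\mathbb E[\tau_m]\le\sum_j\Big(\frac{w_j}{\bar a_j}+2h_j\Big).$$

**Proof.** We first show that
$$\langle\delta_j,\mu_j\rangle\ge w_j/\bar a_j. \tag{7}$$
Starting at $\tau_{j-1}$, run $Z$ on the clock $r=\int a_j(Z_t)\,dt$. This gives a CTMC on $\{a_j>0\}$. Its generator is the Schur complement of $Q$ onto that set, with row $k$ divided by $a_j(k)$. It is therefore reversible for the measure $\pi a_j$, whose total mass is $\bar a_j$.

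Let $g_r$ be the density of this chain at clock time $r$ with respect to $\pi a_j$. On $\{a_j>0\}$,
$$\delta_j=\int_0^{w_j}g_r\,dr,\qquad \mu_j=a_jg_{w_j},$$
and $\mu_j=0$ elsewhere. The densities evolve by a self-adjoint semigroup on $L^2(\pi a_j)$, so
$$\langle\delta_j,\mu_j\rangle=\int_0^{w_j}\langle a_j,g_rg_{w_j}\rangle\,dr=\int_0^{w_j}\big\langle a_j,g_{(r+w_j)/2}^2\big\rangle\,dr .$$
For every $r$, Cauchy–Schwarz gives $1=\langle a_j,g_r\rangle^2\le\bar a_j\langle a_j,g_r^2\rangle$. This proves (7).

Let $D=\mathbb E[\tau_m]-\sum_jw_j/\bar a_j$. By (4) and (7),
$$\sum_j\mathcal E(\delta_j)\le2D. \tag{8}$$
In particular $D\ge0$, which is the lower bound.

For the upper bound, put $f_j=1-a_j/\bar a_j$. Stage $j$ accumulates intensity exactly $w_j$, so $\langle\delta_j,a_j\rangle=w_j$. Hence $D=\sum_j\langle\delta_j,f_j\rangle$.

Since $f_j$ has mean zero, $\psi_j=\int_0^\infty e^{tQ}f_j\,dt$ solves $-Q\psi_j=f_j$. Moreover $\mathcal E(\psi_j)=\langle f_j,\psi_j\rangle=h_j$, so $h_j$ is the squared $H_{-1}$ norm used by Kipnis and Varadhan [17]. Cauchy–Schwarz and (8) now give
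$$D=\sum_j\mathcal E(\delta_j,\psi_j)\le\Big(2D\sum_jh_j\Big)^{1/2}.$$
Thus $D\le2\sum_jh_j$. ∎

We now combine the lemmas.

**Proof of Theorem 1.** (a) Condition on the $\xi_\ell$, and choose the route $\gamma$ that attains the minimum in (2). This choice is independent of $Z$. Since $T_i\le T_\gamma$, Lemma 3 with $w_j=\xi_{\ell_j}$ and Lemma 1 give (2).

For (3), let $\gamma^*$ minimize $W(\gamma)$. We have $\mathbb E[e^{-4\Lambda W_\ell}]\le\bar a_\ell/(4\Lambda)$. Also, the products $\prod_{\ell\in\gamma}\bar a_\ell$ over routes with $m$ links sum to at most $\Lambda^m$. Hence
$$\mathbb E\big[2^{|\gamma^*|}e^{-4\Lambda W(\gamma^*)}\big]\le\sum_{m\ge1}2^m4^{-m}=1 .$$
By Jensen's inequality and $4/\ln2<6$,
$$\mathbb E|\gamma^*|\le6\Lambda\,\mathbb E[W(\gamma^*)]. \tag{9}$$
Using $\gamma^*$ in (2) gives (3).

(b) Each route contains exactly one source link, whose burstiness is zero. The upper bound therefore follows from (2).

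For the lower bound, we use a half-duplex network. Each node of $\mathcal N$ is a sender or a receiver. At the times of a Poisson process of rate $q=3/h$, all roles are redrawn by independent fair coins. This CTMC is reversible.

A gossip link $\ell=(u,v)$ has rate $4\bar a_\ell$ when $u$ is a sender and $v$ is a receiver, and rate zero otherwise. Its average rate is $\bar a_\ell$, and its burstiness is $3/q=h$.

Let $\mathcal A$ be the event that $i$ is a sender at time $0$. It has probability $1/2$ and is independent of the $\xi_\ell$. Let $\gamma$ attain $T_i=T_\gamma$, and let $M$ be the number of redraws up to time $T_i$.

No rate exceeds $4\bar a_\ell$, so $W(\gamma)\le4T_i$. Between the crossings of two consecutive gossip links, their common node must change role. Thus $|\gamma|-1\le M+1$. On $\mathcal A$, a gossip link into $i$ also forces $M\ge1$. Hence $|\gamma|-1\le2M$ on $\mathcal A$.

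By optional stopping, $\mathbb E[M\mid\mathcal A]=q\,\mathbb E[T_i\mid\mathcal A]$. Therefore
$$F_i(h)\le\mathbb E[4T_i+4hM\mid\mathcal A]=16\,\mathbb E[T_i\mid\mathcal A]\le32\,\mathbb E[T_i].\qquad∎$$

**The factor 2 in (2) is optimal.** Take a line of $m$ links fed by the source at one end. Let the CTMC have two states, each left at rate $q$. Odd links have rate $2\lambda$ in the first state and zero in the second, and even links do the opposite. Each link then has $\bar a_\ell=\lambda$ and $h_\ell=h=1/(2q)$.

A link is crossed in mean time $1/\lambda$ from its active state and $1/\lambda+1/q$ from the other state. The first link is inactive at time $0$ with probability $1/2$, and every later link is inactive when the message reaches it. The last node therefore has age $\lambda_e\big(m/\lambda+(2m-1)h\big)$, while (2) gives $\lambda_e(m/\lambda+2mh)$.

## IV. Best-Case Effect of a Reversible CTMC

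A time-varying network can also be fresher than its average. In this section, we find how much fresher it can be. Define $R_i$ by
$$\frac1{R_i}=\min_{\varphi(0)=0,\ \varphi(i)=1}\ \sum_{\ell=(u,v)}\bar a_\ell\,(\nabla_\ell\varphi)^2,\qquad \nabla_\ell\varphi=\max\{\varphi(v)-\varphi(u),0\}. \tag{10}$$
Clipping $\varphi$ to $[0,1]$ does not increase the sum, so there is a minimizer with values in $[0,1]$. If the averaged gossip rates are symmetric, $R_i$ is the usual effective resistance between the source and $i$, with conductances $\bar a_\ell$.

**Theorem 2.** *Fix an averaged network and a node $i$. Over all reversible systems with this averaged network, in which source links may also vary,*
$$\tfrac12\lambda_eR_i\le\inf v_i\le\lambda_eR_i .$$

**Proof.** Let $\varphi$ be a minimizer in (10), with distinct values $0=y_0<\dots<y_m=1$.

*Lower bound.* Let $\tau_j$ be the first time that a node with $\varphi\ge y_j$ holds the message. Then $\tau_m\le T_i$. Define $\mu_j$ and $\delta_j$ as in Lemma 2.

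For $\ell=(u,v)$, let $J_\ell=\{j:\varphi(u)<y_j\le\varphi(v)\}$. For $j\in J_\ell$, define
$$\nu_{\ell,j}(k)=\frac{\mathbb P[\tau_{j-1}<\tau_j,\ \text{the push at }\tau_j\text{ is on }\ell,\ Z_{\tau_j}=k]}{\pi(k)} .$$
The numerator is at most the mean number of pushes on $\ell$ made in state $k$ during $(\tau_{j-1},\tau_j]$. Hence $\nu_{\ell,j}\le a_\ell\delta_j$. Put
$$S_{\ell,j}=\sum_{j'\in J_\ell,\ j'\le j}\nu_{\ell,j'},\qquad S_\ell=\sum_{j\in J_\ell}\nu_{\ell,j},\qquad p_\ell=\langle S_\ell,1\rangle .$$

For $j\ge1$, the push at time $\tau_j$ is on a unique link $\ell$, and $j\in J_\ell$. The least $j'$ with $\tau_{j'}=\tau_j$ also lies in $J_\ell$. Conversely, if $j'\le j$ both lie in $J_\ell$, then the event defining $\nu_{\ell,j'}$ implies $\tau_j=\tau_{j'}$. Therefore
$$\mu_j=\sum_{\ell:\,j\in J_\ell}S_{\ell,j}. \tag{11}$$

Pointwise on $\mathcal K$,
$$S_\ell^2\le2\sum_{j\in J_\ell}S_{\ell,j}\,\nu_{\ell,j}\le2a_\ell\sum_{j\in J_\ell}S_{\ell,j}\,\delta_j .$$
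Taking square roots and applying Cauchy–Schwarz under $\pi$ gives $p_\ell^2\le2\bar a_\ell\sum_{j\in J_\ell}\langle S_{\ell,j},\delta_j\rangle$. By (11) and (5),
$$\sum_\ell\frac{p_\ell^2}{\bar a_\ell}\le2\sum_j\langle\mu_j,\delta_j\rangle\le2\,\mathbb E[T_i].$$
Using (11) and Cauchy–Schwarz once more,
$$1=\sum_j(y_j-y_{j-1})\langle\mu_j,1\rangle\le\sum_\ell p_\ell\,\nabla_\ell\varphi\le\big(2\,\mathbb E[T_i]/R_i\big)^{1/2}.$$
Lemma 1 now gives $v_i\ge\lambda_eR_i/2$.

*Upper bound.* Put $c_\ell=R_i\bar a_\ell\nabla_\ell\varphi$. The first-order conditions in (10) say that $c$ is conserved at every node other than $0$ and $i$. Since $\sum_\ell c_\ell\nabla_\ell\varphi=1$, it is a unit flow from $0$ to $i$. It is acyclic because $\varphi$ increases along it. Hence there is a random route that contains each link $\ell$ with probability $c_\ell$.

Let the state of the CTMC be this route, redrawn independently at rate $q$. This CTMC is reversible. A link with $c_\ell>0$ has rate $\bar a_\ell/c_\ell$ while it is on the current route, and zero otherwise. The other links keep the rate $\bar a_\ell$. All average rates are then as required.

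Without redraws, any current route is crossed in mean time
$$\sum_{\ell\in\gamma}c_\ell/\bar a_\ell=R_i\sum_{\ell\in\gamma}\nabla_\ell\varphi=R_i .$$
A redraw interrupts the crossing with probability at most $qR_i$, in which case we start again from the source. So the largest mean $t^*$ of $T_i$ over initial states, which is finite, satisfies $t^*\le R_i+qR_it^*$. Letting $q\to0$ completes the proof. ∎

## V. Effect of Link Outages on the Age Scaling

Slowly decaying correlations can make $h_\ell$ large even when outages are short. In this section, we show that a first moment suffices if we compare with the peak rates.

Write $a_\ell(k)=b_\ell s_\ell(k)$, where $s_\ell(k)\in[0,1]$ is the availability of the link. Let $v_i^b$ be the age in the static network with rates $b_\ell$.

**Theorem 3.** *Suppose the CTMC is reversible, and the total $b$-rate out of each node, including the source, is at most $\Lambda$. Suppose also that every link satisfies*
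$$\mathbb E\Big[\inf\Big\{t:\int_0^ts_\ell(Z_r)\,dr>1/\Lambda\Big\}\Big]\le\theta. \tag{12}$$
*Then $v_i^b\le v_i\le224\,\Lambda\theta\,v_i^b$ for every node $i$.*

We need a first-moment version of Lemma 3.

**Lemma 4.** *Let the CTMC be reversible, and let $\tau_j$ be as in (6). Let $d_j$ be the mean length of stage $j$ when it is run alone from $\pi$. Then $\mathbb E[\tau_m]\le32\sum_jd_j$.*

**Proof.** Fix $j$, and let $\sigma(s)=\inf\{t\ge s:\int_s^ta_j(Z_r)\,dr>w_j\}$. For functions $f,g\ge0$ on $\mathcal K$ and $L>0$, define
$$B_L(f,g)=\int_0^Lf(Z_s)\int_s^{\min(\sigma(s),L)}g(Z_t)\,dt\,ds .$$
The points $t_0=0$ and $t_{r+1}=\min(\sigma(t_r),L)$ cut $[0,L]$ into finitely many intervals. Let $f_r$ and $g_r$ be the integrals of $f(Z)$ and $g(Z)$ over $[t_r,t_{r+1}]$.

For $s\in[t_r,t_{r+1}]$, monotonicity gives $t_{r+1}\le\min(\sigma(s),L)\le t_{r+2}$. Hence
$$B_L(f,f)\ge\tfrac12\sum_rf_r^2,\qquad B_L(f,g)\le\sum_rf_r(g_r+g_{r+1}).$$
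Together with the first inequality for $g$, these imply
$$B_L(f,g)\le4\sqrt{B_L(f,f)B_L(g,g)}.$$

By stationarity, as $L\to\infty$,
$$\frac{\mathbb E[B_L(f,g)]}{L}\to B(f,g):=\mathbb E\Big[f(Z_0)\int_0^{\sigma(0)}g(Z_t)\,dt\Big].$$
Cauchy–Schwarz then gives $B(f,g)^2\le16B(f,f)B(g,g)$.

By the strong Markov property, $B(\mu_{j-1},g)=\langle\delta_j,g\rangle$. Also $B(1,1)=d_j$. Taking $f=\mu_{j-1}$ and $g=1$ yields
$$\langle\delta_j,1\rangle\le4\sqrt{d_j\langle\delta_j,\mu_{j-1}\rangle}.$$
Summing over $j$ and using (5), we obtain $\mathbb E[\tau_m]\le4\big(2\,\mathbb E[\tau_m]\sum_jd_j\big)^{1/2}$, which is the claim. ∎

**Proof of Theorem 3.** The lower bound follows from Lemma 1, since $\sigma_\ell(s)\ge s+\xi_\ell/b_\ell$.

For the upper bound, condition on the $\xi_\ell$, and let $\gamma^*$ minimize $\sum_{\ell\in\gamma}\xi_\ell/b_\ell$. A link $\ell$ of $\gamma^*$ is crossed within $\lceil\Lambda\xi_\ell/b_\ell\rceil$ consecutive stages, each of which collects $1/\Lambda$ units of its availability.

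By (9) applied to the rates $b_\ell$, the mean total number of stages is at most $7\Lambda v_i^b/\lambda_e$. Every stage has $d_j\le\theta$. Lemmas 4 and 1 give $v_i\le32\cdot7\,\Lambda\theta\,v_i^b$. ∎

## VI. Examples

In this section, the source sends to each node at constant rate $\lambda_s/n$, and $\lambda_e,\lambda_s,\lambda$ are constants.

### A. A fixed CTMC

Fix a reversible CTMC with relaxation time $t_{\rm rel}$ and smallest stationary probability $\pi_{\min}$. Let the topologies be arbitrary, with total rate at most $\lambda$ per node.

Then $a_\ell\le\bar a_\ell/\pi_{\min}$. This implies $h_\ell\le t_{\rm rel}/\pi_{\min}$ and, by Lemma 1, $v_i\ge\pi_{\min}\bar v_i$. With (3), we get $v_i=\Theta(\bar v_i)$.

If one state is fully connected, this gives the $O(\log n)$ bound of [7] in the mean. The statement in [7] holds with high probability and does not assume reversibility.

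### B. A ring on average

Suppose only that the CTMC is reversible and that the averaged network is the ring with rate $\lambda/2$ in each direction.

In (10), let $\varphi$ fall linearly from $1$ at $i$ to $0$ at ring distance $r$. This gives $1/R_i\le\lambda/r+2r\lambda_s/n$. Taking $r=\lceil\sqrt n\rceil$, Theorem 2 yields $v_i=\Omega(\sqrt n)$, however high the peak rates are. If also all $h_\ell=O(1)$, then $v_i=\Theta(\sqrt n)$ by Theorem 1.

### C. Mobility

The following two reversible models have exponentially many states and uniform $\pi$.

*Mobile relays.* Take any static gossip network with total rate at most $\lambda$ per node. Let $n$ relays walk independently on any connected undirected graph on $\mathcal N$, crossing each incident edge at rate 1. A node can push only while a relay is at its location.

*Vehicles.* Let $n\ge3$ nodes occupy distinct cells of a circular road with $2n$ cells. Each node moves to each empty neighboring cell at rate 1. Consecutive nodes push to each other at rate $\lambda/2$, but only while their cells are adjacent.

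**Corollary 1.** *With mobile relays, every node has the same age as in the static network, up to a factor depending only on $\lambda$ and $\lambda_s$. The vehicles have age $\Theta(\sqrt n)$.*

**Proof.** We verify (12) with $\Lambda=\max(\lambda,\lambda_s)$ by a canonical path argument in the style of [18]. Source links satisfy (12) with $\theta=1/\Lambda$.

Fix a gossip link. We partition $\mathcal K$ into classes $C_j$, $j\ge0$, with $\pi(C_j)\le(2/3)^j$. On each class, a fixed number of moves, at most $j$, turns the link on. Each move is a transition of rate 1 and acts injectively on the current image of the class.

- For relays, list the nodes $u_0,u_1,\dots$ by their distance from the sender $u_0$ in the mobility graph. Let $C_j$ be the event that $u_j$ is the first occupied node. Then $\pi(C_j)\le(1-j/n)^n\le e^{-j}$. Move the lowest-numbered relay at $u_j$ along a fixed shortest path to $u_0$. This path has at most $j$ edges. Its other nodes are empty, so the moved relay can be identified after each step.
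- For vehicles, let $C_j$ be the event that the gap between the two vehicles has $j$ cells. Then $\pi(C_j)\le(n/(2n-1))^j$. Move the rear vehicle forward $j$ times.

Let $y(k)$ be the mean time, from state $k$, for $\int\Lambda s_\ell(Z_t)\,dt$ to exceed an independent unit exponential variable. Then $(\Lambda s_\ell-Q)y=1$. Hence
$$\eta:=\langle y,1\rangle=\Lambda\langle s_\ell,y^2\rangle+\mathcal E(y).$$

On $C_j$, write $y$ as its value after the last move plus at most $j$ differences. Injectivity, the uniformity of $\pi$ and Cauchy–Schwarz give
$$\eta\le\sum_{j\ge0}(2/3)^{j/2}\big(\sqrt{\eta/\Lambda}+j\sqrt{2\eta}\big).$$
So $\eta$ is bounded in terms of $\Lambda$ alone. A unit exponential variable exceeds 1 with probability $1/e$, so the left side of (12) is at most $e\eta$. Theorem 3 now applies. ∎

For example, the fully connected network keeps age $\Theta(\log n)$ even if the relays walk on a path, where the CTMC has relaxation time of order $n^2$.

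### D. An irreversible CTMC

Finally, we show that Theorems 1(a) and 3 fail without reversibility.

Take the directed ring in which link $j$ goes from node $j$ to node $j+1$ modulo $n$, and let $\lambda_s=1$. Put
$$L=\lfloor n^{1/3}\rfloor,\qquad \alpha=L^{-2},\qquad \beta=L^{-1}.$$
Each link is a two-state Markov chain that becomes blocked at rate $\alpha$ and clears at rate $\beta$. It pushes at rate 1 when clear and at rate zero when blocked. Thus
$$\bar a_\ell=\frac{L}{L+1}\ge\frac12,\qquad h_\ell=\frac{\alpha/\beta}{\alpha+\beta}<1 .$$
Lemma 3, applied to the link's own chain, gives (12) with $\Lambda=1$ and $\theta=4$.

Suppose the links are driven jointly by any reversible CTMC, for instance independently. In (2), choose the lightest source link into the $r$ nodes ending at $i$ and then follow the ring. This gives $v_i\le\lambda_e(n/r+4r)$, so $v_i=O(\sqrt n)$. The same bound holds for the static ring.

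**Proposition 1.** *There is an irreversible CTMC under which each link has exactly the law above, the link states at any fixed time are independent, and $v_i\ge\lambda_eL^2/32=\Omega(n^{2/3})$ for every $i>L$.*

**Proof.** Let links be blocked by obstacles. Obstacles arrive at link 1 as a Poisson process of rate $\alpha$. An obstacle that arrives at a clear link stays for an exponential time of rate $\beta$ and then moves to the next link. An obstacle that arrives at a blocked link moves on at once. Obstacles leave after link $n$.

The marginal laws follow from Burke's argument [19]. In stationarity, a link with Poisson input of rate $\alpha$ is the required two-state chain. Its inputs are its blocking times and its pass-through times. Its outputs are its clearing times and its pass-through times. Reversing time for this one link preserves its law and exchanges inputs with outputs.

So the output is Poisson of rate $\alpha$, and its past is independent of the link's present state. The present states of later links depend only on that past and on their own holding times. Induction along the links gives both distributional claims.

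Now let $t=L^2/8$, and consider three events.

- One of the links $i-L,\dots,i-1$ is blocked at time 0. This has probability $1-(L/(L+1))^L\ge1/2$.
- Link $i-1$ has no output during $[0,t]$. This fails with probability at most $\alpha t=1/8$.
- The source pushes to none of the nodes $i-L+1,\dots,i$ during $[0,t]$. This fails with probability at most $Lt/n\le1/8$.

All three hold with probability at least $1/4$. In that case, let $r(s)$ be the largest index at most $i-1$ of a link that is blocked at time $s$. An obstacle leaving link $r(s)<i-1$ lands on link $r(s)+1$, and none leaves link $i-1$. Hence $r(s)$ is well defined and nondecreasing on $[0,t]$.

The nodes $r(s)+1,\dots,i$ can be reached only from the source or through the blocked link $r(s)$. They therefore remain uninformed, and $T_i>t$. Lemma 1 gives $v_i\ge\lambda_et/4$. ∎

## VII. Conclusion

For topologies driven by a reversible CTMC, we bounded the average version age using only single-link statistics. Average rates and a common burstiness bound determine the worst case up to a constant when source rates are constant. Average rates alone determine the best case at a node up to a factor of two when all links may vary. Outages that satisfy a first-moment condition preserve the age scaling of every network with bounded node rates. The upper bounds can fail polynomially without reversibility.

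These results describe extremes over the dependence between links, and a particular system may lie far from either one. Theorem 1 is pessimistic for networks in which every link is rarely active although every node is usually active. A bound in terms of the burstiness of nodes would address that case, and it remains open.
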